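# Budget Scavenging

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a deterministic ad server that reads the current input explores enough, merely by running out of budget, for its log to support policy evaluation. The answer depends on what the budgets count. Suppose that, for every input, the ad chosen by the new policy is on offer during an expected fraction at least $\varepsilon$ of the $T$ rounds. If budgets count clicks, we show that no number of rounds polynomial in $1/\varepsilon$ suffices in general. If they count impressions and the input distribution is known, the minimax mean squared error is $\Theta(\min\{1,1/(\varepsilon^2T)\})$, with no restriction on the number of ads, their budgets, or how they are ranked. The upper bound comes from a dimension-free variance inequality for serial dictatorship whose constant is sharp. We also prove a sub-Gaussian version, and a version for a fixed population in random order, which removes the need to know the input distribution.

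## 1. Introduction

Evaluating a contextual bandit policy from the log of another policy usually relies on the logging policy being randomized. Langford, Strehl and Wortman (2008) showed that a deterministic policy will do, provided that it ignores the current input. They also showed that evaluation can be impossible without this proviso. Real ad servers do read the input, and those authors suggest informally that some exploration arises anyway, because ads exhaust their budgets and must be replaced.

In this paper, we ask how much this exploration is worth. Our server ranks the ads in an arbitrary input-dependent way and shows the best ad that still has budget. Given the past and the input, its choice is certain, so the only randomness comes from the traffic. That randomness propagates. Removing one visitor leaves a unit of budget for a later visitor, who leaves a unit of another ad for a third, and the chain can reach every later round. It is therefore unclear whether a single log resembles the average log at all.

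We begin with negative results. When budgets count clicks, one click can set off an avalanche, and the log need not resemble its average. When they count impressions, we show that order $1/\varepsilon^2$ rounds can be needed, where a randomized server with the same coverage needs order $1/\varepsilon$. We then prove that for impression budgets this squaring is the only loss, even if there are more ads than rounds and each finite budget is a single impression. Finally, we give an estimator and an error bound that can be computed from the log and the server's rule alone.

The closest work on bandit logs is that of Strehl et al. (2010). They allow a sequence of deterministic, input-dependent logging policies, but require that the sequence not depend on the evaluation data, and they leave the dependent case open. A budgeted server is such a case. Methods for adaptive experiments, such as that of Hadad et al. (2021), need randomization given the past. Tanaka et al. (2026) study policy learning with limited supply, treating supply as a constraint on the new policy.

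With impression budgets, our server is the *serial dictatorship* of matching theory (Abdulkadiroğlu & Sönmez, 1998). The idea of obtaining propensities by rerunning such a mechanism comes from Abdulkadiroğlu et al. (2017). Their large-market analysis, like those of Che and Kojima (2010) and Munro (2025), holds the number of goods fixed. Vijaykumar (2021) proves that exhaustion times concentrate when $k$ goods have equal capacities and $k\ln k\ll T$. Caragiannis and Homrighausen (2024) estimate expected welfare by averaging over many runs. Our bounds concern one run, and they hold whether or not the exhaustion times concentrate. We know of no earlier bounds of this kind that are free of $k$ and of the capacities.

## 2. The Budgeted Contextual Bandit Setting

Let $\mathcal X$ be an input space and $\mathcal A$ a set of $k$ ads. A *visitor* is a pair $z=(x,\vec r)$ with $x\in\mathcal X$ and $\vec r\in[0,1]^k$. Visitors are drawn independently from a distribution $D$, and a policy $h:\mathcal X\to\mathcal A$ has value $V_D(h)=E[r_{h(x)}]$.

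A *server* consists of a strict ranking $\succ_x$ of the ads for each input $x$, and budgets $B_a\in\{1,2,\dots\}\cup\{\infty\}$, at least one of them infinite. Let $b_t$ be the vector of budgets left at the start of round $t$. The ad *on offer* to $x$, written $\pi_t(x)$, is the $\succ_x$-best ad with budget left. On each round $t=1,\dots,T$:

1. A visitor $z_t=(x_t,\vec r_t)$ arrives and is shown $a_t=\pi_t(x_t)$.
2. The triple $(x_t,a_t,r_{t,a_t})$ is logged.
3. With *impression budgets*, $a_t$ loses one unit of budget. With *click budgets*, rewards are binary and $a_t$ loses one unit if $r_{t,a_t}=1$.

The evaluator knows the server. Define the *exposure* of input $x$ to ad $a$ by

$$T_a(x)=\sum_{t=1}^T\Pr(\pi_t(x)=a).$$

We call $h$ *$\varepsilon$-covered* if $T_{h(x)}(x)\ge\varepsilon T$ for all $x$. For such a policy, the Horvitz–Thompson (1952) estimator is

$$\hat V(h)=\sum_{t=1}^T\frac{r_{t,a_t}I(h(x_t)=a_t)}{T_{a_t}(x_t)}.\tag{1}$$

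It is unbiased because $z_t$ is independent of $\pi_t$.

With impression budgets, the exposures depend only on the server and the input distribution, so they can be approximated by simulation without any rewards. If the ranking also ignores $x$, then $T_a(x)$ is the fixed number of displays of $a$, and (1) is the estimator of Langford et al. (2008).

## 3. Evaluating Policies from Budgeted Logs

A server that independently showed ad $a$ to input $x$ with probability $T_a(x)/T$ would have the same exposures, and (1) would have variance at most $1/(\varepsilon T)$. This section determines how much of that guarantee survives without randomization.

### 3.1. Impossibility Results

Coverage by itself guarantees little. Take two equally likely inputs, and a logging policy that uses $x_1$ to choose between $x\mapsto x$ and $x\mapsto1-x$ for all later rounds. Every exposure is about $T/2$, yet each log says almost nothing about one of the two policies. Click budgets can produce the same effect, even with click probabilities bounded away from zero.

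**Theorem 1** *There is a $p_0>0$ with the following property. Let $p\le p_0$ with $1/p$ an integer, and let $T=2^J/p$ for an integer $J\ge1$. Then there exist a server with click budgets, a policy $h$, and problems $D,D'$ with the same input distribution and all click probabilities in $\{p,1\}$, such that:*

1. *$h$ is $\varepsilon$-covered in both problems, with $\varepsilon=T^{-2p}/16$;*
2. *$|V_D(h)-V_{D'}(h)|=1-p$;*
3. *the two logs can be coupled to coincide with probability at least $1/8$.*

**Proof:** The inputs are $0,\dots,J$ and the ads are $0,\dots,J+1$. Input $0$ has probability $2^{-J}$, and input $j\ge1$ has probability $2^{j-1-J}$. Thus $\mu_j=2^{j-1}/p$ is the expected number of arrivals of input $j\geq 1$, and also of all inputs below $j$ together. The ranking of input $i$ begins $i,i+1,\dots,J+1$.

An ad $j\le J$ is clicked with probability $p$ by input $j$, and with probability $1$ by other inputs. Ad $J+1$ is clicked with probability $p$ under $D$ and $1$ under $D'$. Let $h\equiv J+1$, which gives claim 2. Set $B_0=1$, $B_{J+1}=\infty$, and

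$$B_j=\lfloor p\mu_j+s_j\rfloor+1,\qquad s_j=\mu_j^{2/3},\qquad 1\le j\le J.$$

Among the first $t$ visitors, let $Q_j(t)$ count those with input $j$ and $r_j=1$, and let $R_j(t)$ count those with input below $j$. Let $G$ be the event that, for all $1\le j\le J$ and $t\le T$, both counts are within $s_j$ of their means. By Kolmogorov's inequality, $\Pr(G^c)\le2\sum_j\mu_j^{-1/3}\le1/8$ for small $p_0$.

Until it is exhausted, ad $0$ is clicked with probability $1/T$ per round. It therefore survives with probability at least $1/4$. If it survives and $G$ holds, no ad is exhausted: the first such ad $j$ would have been shown only to input $j$, and $Q_j(T)<B_j$. Then ad $J+1$ is never shown, which gives claim 3.

With probability at least $1-e^{-1/2}-1/8\ge1/4$, the event $G$ holds and ad $0$ is exhausted by round $T/2$. Assume this. Define $\ell_0=1/2$ and $(1+p)\ell_j=\ell_{j-1}-7s_j/\mu_j$. For small $p_0$, uniformly in $j$,

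$$(1+p)^j\ell_j=\frac12-7\sum_{i=1}^j(1+p)^{i-1}\mu_i^{-1/3}\ge\frac14 .$$

We show by induction that ads $0,\dots,j$ are exhausted by the end of round $t_j=\lfloor(1-\ell_j)T\rfloor$. If this held for $j-1$ but not for $j$, the number of clicks on ad $j$ by round $t_j$ would be at least

$$\begin{aligned}Q_j(t_j)+R_j(t_j)-R_j(t_{j-1})&\ge p\mu_j(1-\ell_j)+\mu_j(\ell_{j-1}-\ell_j)-3s_j-1\\&=p\mu_j+4s_j-1\ \ge\ B_j,\end{aligned}$$

a contradiction. So ad $J+1$ is on offer to every input for at least $\ell_JT$ rounds. Its exposure is at least $(1+p)^{-J}T/16\ge T^{1-2p}/16$, which gives claim 1. ∎

Thus $(16\varepsilon)^{-1/(2p)}$ rounds can be too few for constant accuracy, and the exponent is unbounded as $p$ decreases. From here on, **all budgets are impression budgets**. These are also weaker than randomization.

**Theorem 2** *Let $T\ge400$ and $\varepsilon\le1/200$. There exist a server, an input distribution and an $\varepsilon$-covered policy $h$ such that every estimator of $V_D(h)$, even one given all three, has mean squared error at least $1/(800\varepsilon^2T+16)$ for some $D$ with that input distribution.*

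**Proof:** Let $m=\max\{2,\lceil100\varepsilon^2T\rceil\}$, so that $T/m\ge200$. Inputs are uniform on $\{1,\dots,m\}$. Input $x$ ranks ad $x$ first and ad $m+1$ second. Ads $1,\dots,m$ have budget $B=\lceil T/m\rceil$, ad $m+1$ is unlimited, and $h\equiv m+1$.

Let $K\sim\mathrm{Bin}(T,1/m)$ count the arrivals of $x$. Its variance is $v\ge T/(2m)$, and its fourth central moment is at most $4v^2$. Hölder's inequality gives $E|K-EK|\ge\sqrt v/2$. Input $x$ is shown ad $m+1$ exactly $(K-B)_+$ times, so

$$T_{m+1}(x)=m\,E(K-B)_+\ge m\left(\frac{\sqrt v}{4}-1\right)\ge\frac{\sqrt{mT}}{10}\ge\varepsilon T.$$

Let ad $m+1$ pay $\theta_x$ on input $x$, where the $\theta_x$ are independent fair bits drawn once. All other ads pay $0$. Then $V_D(h)=\frac1m\sum_x\theta_x$.

A binomial median is at most the ceiling of the mean (Kaas & Buhrman, 1980), so each $\theta_x$ goes unobserved with probability at least $1/2$. Given the log, each unobserved bit contributes $1/(4m^2)$ to the variance of $V_D(h)$. The Bayes risk is therefore at least $1/(8m)$. ∎

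### 3.2. A Variance Bound for Every Server

We now show that Theorem 2 describes the worst case. Fix a bounded function $f(z,a)$. For a list of visitors, run the server on the list and let

$$F=\sum_tf(z_t,a_t).$$

Let $Y_t$ be $F$ minus the value of $F$ on the list with its $t$th visitor deleted. Then $Y_T=f(z_T,a_T)$, but an earlier $Y_t$ includes a whole chain of reassignments. We control it by moving the deleted visitor toward the end of the list.

For $t<T$, a *collision* $\mathcal C_t$ occurs if $\pi_t(x_t)=\pi_t(x_{t+1})$ and this ad has exactly one unit left in $b_t$. Let $S_t$ be the map on lists that exchanges visitors $t$ and $t+1$ if there is no collision, and does nothing otherwise. Composing such conditional exchanges is the device behind Schützenberger's promotion (see Stanley, 2009). Put

$$\Delta_t=I(\mathcal C_t)\big(f(z_t,a_t)-f(z_{t+1},a_t)\big),$$

and let $\mathcal F_t$ be the $\sigma$-field generated by $z_1,\dots,z_t$.

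**Lemma 3** *For $t<T$ we have $Y_t=\Delta_t+Y_{t+1}\circ S_t$.*

*Suppose further that the list is exchangeable, and that $X_t,X_{t+1}$ are any bounded functions of it with $X_t=\Delta_t+X_{t+1}\circ S_t$. Write $\phi_s=E[X_s\mid\mathcal F_s]$ and $\Phi_t=\phi_{t+1}\circ S_t$. Then*

$$E\phi_t^2+E(\Phi_t-\phi_t)^2=E\phi_{t+1}^2+2E[\phi_t\Delta_t],\tag{2}$$

$$E(X_t-\phi_t)^2=E(X_{t+1}-\phi_{t+1})^2+E(\Phi_t+\Delta_t-\phi_t)^2.\tag{3}$$

**Proof:** Without a collision, exchanging the two visitors changes nobody's ad, so $Y_t=Y_{t+1}\circ S_t$. With a collision, whichever of the two is deleted, the other takes the last unit of $a_t$, and the later rounds are the same. Hence $Y_t-Y_{t+1}=\Delta_t$.

The event $\mathcal C_t$ is invariant under the exchange. So $S_t$ is an involution that preserves both the law of the list and $\mathcal F_{t+1}$. It follows that $E[X_t\mid\mathcal F_{t+1}]=\Delta_t+\Phi_t$, and (3) is the orthogonality of martingale differences. It also follows that $E\Phi_t^2=E\phi_{t+1}^2$ and $E[\phi_t\Phi_t]=E\phi_t^2-E[\phi_t\Delta_t]$. Expanding $E(\Phi_t-\phi_t)^2$ gives (2). ∎

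Our main result follows. Let $L_a(x)$ be the last round $t\le T$ with $\pi_t(x)=a$, or $0$ if there is none.

**Theorem 4** *For every server, every $D$ and every bounded $f$,*

$$\operatorname{Var}F\ \le\ E\sum_af(z,a)^2L_a(x)\ \le\ T\,E\sum_af(z,a)^2,$$

*where $z=(x,\vec r)\sim D$ is independent of the run.*

**Proof:** Apply Lemma 3 with $X_t=Y_t$. Since $F-Y_t$ does not involve $z_t$, the $t$th increment of the Doob martingale of $F$ is $\phi_t-E[\phi_t\mid\mathcal F_{t-1}]$. Therefore

$$\operatorname{Var}F\le\sum_{t=1}^TE\phi_t^2.$$

Visitor $t$ affects later rounds only through the ad it uses, and later visitors are independent of $\mathcal F_t$. Hence $\phi_t=f(z_t,a_t)+c_t(b_t,a_t)$ for some function $c_t$.

Condition on $\mathcal F_{t-1}$ and on a collision in round $t$ at ad $a$. Then $z_t$ and $z_{t+1}$ are independent draws from $D$ conditioned on $\pi_t(x)=a$. Let $v$ be the variance of $f(\cdot,a)$ under this law. Here $\phi_t$ equals $f(z_t,a)$ plus a constant, while $\Phi_t=\phi_{t+1}$ depends only on $z_{t+1}$. So $\phi_t\Delta_t$ has conditional mean $v$, and $(\Phi_t-\phi_t)^2$ has conditional mean at least $v$.

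Off $\mathcal C_t$ we have $\Delta_t=0$. Bounding $v$ by a second moment, (2) yields

$$E\phi_t^2\le E\phi_{t+1}^2+E\big[I(\mathcal C_t)f(z_{t+1},a_t)^2\big].$$

An ad on offer to $x$ stays on offer until it is exhausted. So, for $t<T$, a visitor with input $x$ placed in round $t+1$ collides at $a$ exactly when $L_a(x)=t$. The last term above thus equals $E\sum_af(z,a)^2I(L_a(x)=t)$. Also $E\phi_T^2=E\sum_af(z,a)^2I(L_a(x)=T)$. By backward induction,

$$E\phi_t^2\le E\sum_af(z,a)^2I(L_a(x)\ge t).$$

Summing over $t$ completes the proof. ∎

The constant is sharp: the first inequality is an equality when all budgets are infinite and $EF=0$.

A policy selects only one ad per input, so for policy evaluation the sum over $a$ costs nothing. Taking $f(z,a)=r_aI(h(x)=a)/T_{h(x)}(x)$ gives the following.

**Corollary 5** *For every server and every $\varepsilon$-covered $h$,*

$$E\big(\hat V(h)-V_D(h)\big)^2\le E_x\left[\frac{T}{T_{h(x)}(x)^2}\right]\le\frac1{\varepsilon^2T}.$$

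*With Theorem 2, this shows that for $T\ge400$ and $\varepsilon\le1/200$ the minimax mean squared error, given the input distribution, is $\Theta(\min\{1,1/(\varepsilon^2T)\})$.*

### 3.3. Exponential Bounds

Searching among many policies requires exponential tails. We obtain them from the *eating process* of Bogomolnaia and Moulin (2001). Give each ad a capacity $\gamma_a>0$, infinite exactly when $B_a$ is. In continuous time, each input is offered its best remaining ad, and each ad's capacity is consumed at a rate equal to the probability of the inputs to which it is offered.

Let $\tau_a$ be the time at which $a$ is used up, capped at $T$. Within $[0,T]$, ad $a$ is offered to $x$ for a duration

$$W_a(x)=\Big(\tau_a-\max_{b\succ_xa}\tau_b\Big)_+,$$

where an empty maximum is $0$. The amount consumed is $\Lambda_a=E_xW_a(x)$. It satisfies $\Lambda_a\le\gamma_a$, with equality if $\tau_a<T$.

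**Lemma 6** *For any two capacity vectors $\gamma,\gamma'$,*

$$E_x\sum_a\big(W_a(x)-W'_a(x)\big)^2\le43\,T\sum_{a:B_a<\infty}\Big(\sqrt{\gamma_a}-\sqrt{\gamma'_a}\Big)^2.$$

**Proof:** By scaling, take $T=1$. The function $\varphi(s)=4s-s^2$ increases from $0$ to $3$ on $[0,1]$. Let $\psi_a=\varphi(\tau_a)-\varphi(\tau'_a)$.

Fix $x$, and number the ads from best to worst under $\succ_x$. Put $s_j=\max_{i\le j}\tau_i$ and $s_0=0$, so that $W_j=s_j-s_{j-1}$. Define $s'_j$ likewise, and let

$$u_j=s_j-s'_j,\qquad w_j=4-s_j-s'_j,\qquad \hat\psi_j=\varphi(s_j)-\varphi(s'_j)=w_ju_j,$$

$$d_j=W_j-W'_j=u_j-u_{j-1},\qquad m_j=W_j+W'_j=w_{j-1}-w_j.$$

Note that $2\le w_j\le4$ and $u_0=0$. Also $u_k=0$, because some ad is unlimited. Summation by parts gives

$$\sum_j\hat\psi_jd_j=\frac12\sum_jw_jd_j^2+\frac12\sum_jm_ju_{j-1}^2.$$

From $u_j^2\le2u_{j-1}^2+2d_j^2$ and $m_jw_j\le(4-w_j)w_j\le4$, we get $m_j\hat\psi_j^2\le32m_ju_{j-1}^2+8w_jd_j^2$. Therefore

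$$\frac34\sum_jd_j^2\le\sum_j\Big(\hat\psi_jd_j-\frac{m_j\hat\psi_j^2}{64}\Big).\tag{4}$$

Replacing $\hat\psi_j$ by $\psi_j$ does not decrease any term on the right. If $W_j$ and $W'_j$ are both positive, then $\psi_j=\hat\psi_j$. If both vanish, so does the term. If $W_j>0=W'_j$, then $s_j=\tau_j$ and $s'_j\ge\tau'_j$, so $\psi_j\ge\hat\psi_j$, and the term $W_j(y-y^2/64)$ increases in $y\in[-3,3]$. The remaining case is symmetric.

Since $\psi_a$ does not depend on $x$, averaging (4) now gives

$$\frac34E_x\sum_a(W_a-W'_a)^2\le\sum_a\Big(\psi_a(\Lambda_a-\Lambda'_a)-\frac{\psi_a^2(\Lambda_a+\Lambda'_a)}{64}\Big).$$

Unlimited ads have $\psi_a=0$. For the others, let $\eta_a=|\sqrt{\gamma_a}-\sqrt{\gamma'_a}|$ and $y_a=|\psi_a|\sqrt{\Lambda_a+\Lambda'_a}$. If $\psi_a>0$, then $\tau'_a<1$, so $\Lambda'_a=\gamma'_a$ and $\sqrt{\Lambda_a}-\sqrt{\Lambda'_a}\le\eta_a$. The $a$th term is then at most $\sqrt2\,\eta_ay_a-y_a^2/64\le32\eta_a^2$. The case $\psi_a<0$ is symmetric, and $128/3<43$. ∎

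**Theorem 7** *Let $0\le f\le M$ and $\|f\|_D^2=E\sum_af(z,a)^2$. For every server and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|F-EF|\le7\big(\|f\|_D+M\big)\sqrt{T\ln(8/\delta)}.$$

**Proof:** Let $\lambda=\ln(8/\delta)>2$. We may assume $\lambda\le T$, since $|F-EF|\le MT$. Continue the run beyond round $T$, and let visitors arrive in continuous time after independent standard exponential gaps $e_1,e_2,\dots$.

The display counts form a Markov chain in which ad $a$ is displayed at a rate equal to the probability of the inputs to which it is on offer. By the random time change representation (Ethier & Kurtz, 1986, Section 6.4), these counts can be realized as independent unit-rate Poisson processes, one per ad, each evaluated at that ad's integrated rate. Ad $a$ is then exhausted when its integrated rate reaches the $B_a$th point of its process.

Hence the offers have exactly the law of the eating process with independent capacities $\gamma_a\sim\mathrm{Gamma}(B_a,1)$. Write each finite capacity as $\gamma_a=|\xi_a|^2/2$, with $\xi_a$ standard Gaussian in $\mathbb R^{2B_a}$. By Lemma 6 and Cauchy–Schwarz,

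$$K=E_z\sum_af(z,a)W_a(x)$$

is a Lipschitz function of $\xi$ with constant $\|f\|_D\sqrt{43T/2}$. A $c$-Lipschitz function of a standard Gaussian vector is within $c\sqrt{2\lambda}$ of its mean, except with probability $2e^{-\lambda}$ (Boucheron et al., 2013, Theorem 5.6). With that failure probability,

$$|K-EK|\le\|f\|_D\sqrt{43T\lambda}.$$

It remains to compare $F$ with $K$. Let $g_t=E_zf(z,\pi_t(x))\in[0,M]$. Then $K$ is the integral over $[0,T]$ of the function equal to $g_t$ on the $t$th gap. With sums over $t\le T$,

$$F-K=\sum_t\big(f(z_t,a_t)-g_t\big)-\sum_tg_t(e_t-1)+R,\qquad |R|\le M\Big|\sum_t(e_t-1)\Big|.$$

The first two sums have mean zero, so $|EF-EK|\le M\sqrt T$. By the Azuma–Hoeffding inequality, the first sum has absolute value at most $M\sqrt{T\lambda/2}$. The gaps are independent of the $g_t$, so Bernstein's inequality bounds the absolute values of the second sum and of $R$ by $M(\sqrt{2T\lambda}+\lambda)$ each. Each of these three bounds fails with probability at most $2e^{-\lambda}$.

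The terms involving $M$ add up to less than $7M\sqrt{T\lambda}$, and the total failure probability is at most $8e^{-\lambda}=\delta$. ∎

Consequently, for any finite class $H$ of $\varepsilon$-covered policies, with probability at least $1-\delta$,

$$\max_{h\in H}|\hat V(h)-V_D(h)|\le\frac{14}{\varepsilon}\sqrt{\frac{\ln(8|H|/\delta)}{T}}.$$

## 4. Application to a Single Log

An evaluator who does not know the input distribution can still replay the logged inputs through the server in shuffled order. To use the resulting probabilities as weights, we need a counterpart of Theorem 4 for sampling without replacement.

### 4.1. Visitors in Random Order

**Theorem 8** *Let $T$ fixed, labeled visitors arrive in uniformly random order, and write $\|f\|^2=\sum_{i,a}f(i,a)^2$, where $i$ ranges over the visitors. For every server,*

$$\operatorname{Var}F\le324\log_2(4T)\,\|f\|^2.$$

The new difficulty is that $\phi_t$ also depends on who is missing from the remaining population. This dependence is weak over any block of rounds that uses at most half of that population.

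**Proof:** *One block.* Fix $t_0<u$ with $u-t_0\le T-u$. Define $X_u=0$ and $X_t=\Delta_t+X_{t+1}\circ S_t$ for $t_0\le t<u$, with $\phi_t,\Phi_t$ as in Lemma 3. With sums over this range of $t$, let

$$\sigma^2=\sum_tE\Delta_t^2,\qquad d^2=\sum_tE(\Phi_t-\phi_t)^2.$$

We will show that $EX_{t_0}^2\le16\sigma^2$. By (3) and the triangle inequality,

$$E(X_t-\phi_t)^2\le(d+\sigma)^2.\tag{5}$$

We claim that $X_t=\theta f(z_t,a_t)+\rho$, where $\theta\in\{0,1\}$ and $\rho$ are functions of $(b_t,a_t,z_{t+1},\dots,z_u)$. This holds for $t=u$, and we argue backward. Those variables determine whether $\mathcal C_t$ occurs. On $\mathcal C_t$ they also determine $X_{t+1}$, so the claim holds with $\theta=1$. Off $\mathcal C_t$, round $t+1$ of the exchanged list has visitor $z_t$, ad $a_t$, and budgets determined by $(b_t,z_{t+1})$, so the claim for $t+1$ applies.

For distinct visitors $i,j$ who have not arrived before round $t$, let

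$$\phi(i;j)=E[X_t\mid\mathcal F_{t-1},\ z_t=i,\ j\text{ arrives after round }u].$$

In both $\phi(i;j)$ and $\phi(j;i)$, rounds $t+1,\dots,u$ are filled uniformly from the same remaining visitors. So if $i$ and $j$ collide at ad $a$, the claim gives

$$\phi(i;j)-\phi(j;i)=\bar\theta\,\big(f(i,a)-f(j,a)\big)$$

for some $\bar\theta\in[0,1]$. Since $\Delta_t$ changes sign when $z_t$ and $z_{t+1}$ are exchanged,

$$2E[\phi(z_t;z_{t+1})\Delta_t]\le E\Delta_t^2.\tag{6}$$

Next condition on $\mathcal F_t$. Each of the $n=T-t$ remaining visitors $j$ has an indicator $I_j$ of arriving after round $u$, with mean $\alpha=(T-u)/n$. The covariance matrix of these indicators has largest eigenvalue $\alpha(1-\alpha)n/(n-1)$. Therefore

$$\sum_j\operatorname{Cov}(X_t,I_j\mid\mathcal F_t)^2\le\frac{\alpha(1-\alpha)n}{n-1}\operatorname{Var}(X_t\mid\mathcal F_t).$$

The $j$th covariance equals $\alpha(\phi(z_t;j)-\phi_t)$, and $z_{t+1}$ is uniform among the remaining visitors. Divide by $n\alpha^2$ and take expectations. By (5) and $u-t\le n-1$,

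$$E\big(\phi(z_t;z_{t+1})-\phi_t\big)^2\le\frac{(u-t)(d+\sigma)^2}{(T-u)(n-1)}\le\frac{(d+\sigma)^2}{T-u}.\tag{7}$$

Now sum (2) over the block, which has at most $T-u$ terms. By (6), (7) and Cauchy–Schwarz,

$$E\phi_{t_0}^2+d^2=2\sum_tE[\phi_t\Delta_t]\le\sigma^2+2\sigma(d+\sigma).$$

This forces $d\le3\sigma$. Adding (5) gives $EX_{t_0}^2\le4\sigma^2+4\sigma d\le16\sigma^2$.

*All blocks.* By Lemma 3, $Y_{t_0}-X_{t_0}=Y_u\circ S_{u-1}\circ\cdots\circ S_{t_0}$, which has the law of $Y_u$. Hence

$$\sqrt{EY_{t_0}^2}\le4\sigma+\sqrt{EY_u^2}.$$

The same inequality is immediate for $t_0=T-1$ and $u=T$. Starting from any $t$, repeatedly halve the distance to $T$, rounding up, and finish with this last step. This uses at most $\log_2(4T)$ blocks. By Cauchy–Schwarz,

$$\sqrt{EY_t^2}\le4\sqrt{\log_2(4T)\sum_{s<T}E\Delta_s^2}+\sqrt{EY_T^2}.$$

Fix a visitor $i$, an ad $a$, and the relative order of the other visitors. At most one of the $T$ positions for $i$ comes immediately after the round in which $a$ is exhausted. By this and the symmetry of a colliding pair,

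$$\sum_{s<T}E\Delta_s^2\le4\sum_{s<T}E\big[I(\mathcal C_s)f(z_{s+1},a_s)^2\big]\le\frac{4\|f\|^2}{T}.$$

Also $EY_T^2\le\|f\|^2/T$. So for every $t$,

$$EY_t^2\le y:=\frac{81\log_2(4T)\|f\|^2}{T}.$$

*The variance.* Let $Y^{(i)}$ be $F$ minus its value with visitor $i$ deleted. Given $\mathcal F_{t-1}$, if $i$ has not yet arrived, then $F-Y^{(i)}$ is independent of the position of $i$. On the event $z_t=i$, the $t$th Doob increment of $F$ is therefore

$$E[Y^{(i)}\mid\mathcal F_{t-1},z_t=i]-E[Y^{(i)}\mid\mathcal F_{t-1}].$$

By Jensen's inequality, the first term has mean square at most $EY_t^2\le y$. The second has mean square at most $\frac1{T-t+1}\sum_{s\ge t}EY_s^2\le y$. Hence $\operatorname{Var}F\le4Ty$. ∎

In the language of matching theory, the assignment matrix of random serial dictatorship with $T$ agents has a covariance operator of norm $O(\log T)$, for all preferences and capacities.

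### 4.2. The Replay Estimator

Let $q_t$ be the probability that the $t$th logged visitor is shown $h(x_t)$ when the logged inputs are replayed in uniformly random order. For a fixed threshold $\varepsilon>0$, define

$$\tilde V(h)=\frac1T\sum_{t:q_t\ge\varepsilon}\frac{r_{t,a_t}I(h(x_t)=a_t)}{q_t}.$$

**Corollary 9** *For every server, every $D$, every $h$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\tilde V(h)-V_D(h)|\le\frac{|\{t:q_t<\varepsilon\}|}{T}+\frac{26}{T}\sqrt{\frac{\log_2(4T)}{\delta}\sum_{t:q_t\ge\varepsilon}\frac1{q_t^2}}+\sqrt{\frac{\ln(4/\delta)}{2T}}.$$

**Proof:** Condition on the multiset of visitors. Their order is then uniform, and each visitor's replay probability is fixed. The conditional mean of $\tilde V(h)$ is $\frac1T\sum_{t:q_t\ge\varepsilon}r_{t,h(x_t)}$.

By Theorem 8 and Chebyshev's inequality, the second term bounds the deviation from this mean, except with probability $\delta/2$. The first term bounds the distance from this mean to $\frac1T\sum_tr_{t,h(x_t)}$. By Hoeffding's inequality, the third term bounds the distance from that average to $V_D(h)$, except with probability $\delta/2$. ∎

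Every term in this bound is determined by the log and the server. The first term measures coverage within the sample, and $\varepsilon$-coverage does not force it to be small. In the example of Theorem 2, each input has probability at least $1/2$ of never reaching ad $m+1$ in any replay.

## 5. Conclusion

Impression budgets make the log of a deterministic, input-dependent server usable for evaluating every policy that it covers on average. In the worst case, the cost relative to randomization is the replacement of $1/\varepsilon$ by $1/\varepsilon^2$, however many ads there are. Click budgets admit no comparable guarantee. A spare impression can only be passed from one visitor to the next, while the effect of a spare click can multiply.

Our results assume one ad per round and rankings that do not change during the run. We have not extended them to slates that share budgets. We also do not know whether the logarithm in Theorem 8 is necessary, or whether that theorem has a sub-Gaussian form.

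## References

Abdulkadiroğlu, A., Angrist, J. D., Narita, Y., & Pathak, P. A. (2017). Research design meets market design: Using centralized assignment for impact evaluation. *Econometrica*, *85*, 1373–1432.

Abdulkadiroğlu, A., & Sönmez, T. (1998). Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*, *66*(3).

Bogomolnaia, A., & Moulin, H. (2001). A new solution to the random assignment problem. *Journal of Economic Theory*, *100*, 295–328.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford University Press.

Caragiannis, I., & Homrighausen, S. (2024). Estimating the expected social welfare and cost of random serial dictatorship. arXiv:2405.14316.

Che, Y.-K., & Kojima, F. (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. *Econometrica*, *78*, 1625–1672.

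Ethier, S. N., & Kurtz, T. G. (1986). *Markov processes: Characterization and convergence*. Wiley.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., & Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences*, *118*(15).

Horvitz, D. G., & Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, *47*, 663–685.

Kaas, R., & Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*, *34*, 13–18.

Langford, J., Strehl, A., & Wortman, J. (2008). Exploration scavenging. *25th International Conference on Machine Learning*.

Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.

Stanley, R. P. (2009). Promotion and evacuation. *Electronic Journal of Combinatorics*, *16*(2), R9.

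Strehl, A., Langford, J., Li, L., & Kakade, S. (2010). Learning from logged implicit exploration data. *Advances in Neural Information Processing Systems*.

Tanaka, K., Kishimoto, R., Kawagishi, B., Narita, Y., Yamamoto, Y., Shimizu, N., & Saito, Y. (2026). Off-policy learning with limited supply. arXiv:2603.18702.

Vijaykumar, S. (2021). Stability and efficiency of random serial dictatorship. arXiv:2110.07024.
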